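# Correlated Equilibria from Obedience Alone: No Payoffs, No Curse of Multiagents

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator repeatedly recommends actions to $n$ agents with $m$ actions each. It does not know their utilities and sees only who obeys. The best known bound on the agents' cumulative incentive to deviate over $T$ rounds is of order $nm^n\log T$, and it improves to a polynomial in $n$ only for succinct games. We show that no such structure is needed. Our algorithm, `HEED`, finds an $\varepsilon$-correlated equilibrium of an *arbitrary* game in $\mathrm{poly}(n,m)\log^3(2/\varepsilon)$ expected rounds and expected polynomial time. This gives regret $\mathrm{poly}(n,m)\log^3T$. If the utilities have finite precision, it finds an *exact* equilibrium, and the regret does not depend on $T$. The same method finds an approximate Nash equilibrium of an $m\times m$ game with $O(m^4\log(m/\varepsilon))$ best-response queries, where earlier polynomial bounds required one player to have a constant number of actions. It also learns correlated equilibria of Markov games from obedience reports at the optimal rate $\tilde O(1/\varepsilon)$.

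## 1 Introduction

Platforms often coordinate users whose preferences they cannot see. A charging network, for example, may suggest a time slot to every driver in a city. It cannot ask for each driver's utility under every combination of slots, but it does see who turns up at the suggested time. The natural target for such a *mediator* is a *correlated equilibrium* (CE, [2]): a distribution over joint recommendations that no agent gains by disobeying. We ask what it costs to reach one:

> ***Does a mediator have to learn the game in order to learn an equilibrium?***

Two cases are understood.

**Case 1: Payoffs Can Be Evaluated.** A game has $nm^n$ payoffs, but only $nm(m-1)$ incentive constraints. If expected payoffs can be computed, the *ellipsoid against hope* method satisfies these constraints in polynomial time [17, 10]. It needs numerical payoffs, on a scale that is common to all of an agent's deviations.

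**Case 2: The Game Has Few Parameters.** If only the agents' responses are visible, the mediator can search over payoff tables. Alanqary et al. [1] obtain regret of order $nm^n\log T$ in this setting, and they remove the exponential factor by assuming that the game is succinct. Whether it can be removed for general games is, to our knowledge, open.

To see why the first method does not apply to the second setting, let $D_{iab}(q)$ be what agent $i$ gains by playing $b$ instead of $a$ when her belief about the others is $q$. Obedience reveals only whether

$$\max_b D_{iab}(q)\le 0 .$$

This bit hides (I) which deviation is responsible for a refusal, (II) the scale of each $D_{iab}$, and (III) whether $a$ would be obeyed under any belief at all. Moreover, each $D_{iab}$ has exponentially many coefficients. Our key observation is that ***the mediator needs few constraints, and it needs each of them at only a few points.*** We turn a refusal into a device that evaluates one new constraint at any belief, up to an unknown scale. We then give an equilibrium solver that does not need the scales. We make three contributions.

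**1. We show how to measure incentives with obedience bits.** Each measurement takes a number of rounds that is polynomial in $n$ and $m$ and logarithmic in the precision. We make no margin or non-degeneracy assumption.

**2. We remove the exponential dependence on the number of agents.** `HEED` has regret $\mathrm{poly}(n,m)\log^3T$ in every game. For utilities that are multiples of $1/U$, its regret is $\mathrm{poly}(n,m,\log U)$ for all $T$.

**3. We extend the method to Nash equilibria and Markov games.** In both cases, lower bounds show that the dependence on $\varepsilon$ is optimal, up to logarithmic factors in the second.

| | Games | Quantity | Bound |
|---|---|---|---|
| Alanqary et al. [1] | arbitrary | regret | $O(nm^n\log T)$ |
| Alanqary et al. [1] | succinct, $nk$ parameters | regret | $O(nk\log T)$ |
| Corollary 5.3 | arbitrary | regret | $\mathrm{poly}(n,m)\log^3T$ |
| Theorem 5.4 | utilities in $\frac1U\mathbb Z$ | regret | $\mathrm{poly}(n,m,\log U)$ |
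| Theorems 5.5, 5.6 | $m\times m$ | queries for $\varepsilon$-Nash | $O(m^4\log\frac m\varepsilon)$, $\Omega(m\log\frac1\varepsilon)$ |
| Theorem 5.7 | Markov | trial runs for $\varepsilon$-CE | $\tilde O(\mathrm{poly}/\varepsilon)$, $\Omega(1/\varepsilon)$ |

*Table 1: Guarantees for a mediator that never observes a payoff.*

## 2 Related Work

**Learning from Recommendations.** The closest work is that of Alanqary et al. [1], whose problem we study; Appendix C gives a detailed comparison. A single-agent counterpart is contextual recommendation [6], where regret grows with the dimension of the utility. Other mediators use payments and trajectory feedback [19] or rankings of actions [16]. Li and Tewari [15] obtain vanishing external regret from best responses to sampled histories. The accuracy in these last three works improves polynomially with the number of rounds.

**Computing Correlated Equilibria.** Hart and Schmeidler [9] proved that CEs exist by two nested minimax arguments. Papadimitriou and Roughgarden [17] made the outer argument algorithmic, solving the inner one with a stationary distribution; see also [10, 4]. That stationary distribution depends on the scales that obedience hides, so our solver makes both arguments algorithmic. Restricting to pure profiles to obtain an exact CE is due to Jiang and Leyton-Brown [10]. With payoff queries at pure profiles, finding an exact CE has exponential cost [8].

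**Best-Response and Membership Queries.** Locating best-response boundaries by bisection is standard in learning to commit [14]. Goldberg and Marmolejo-Cossío [5] learn entire best-response partitions to find Nash equilibria. Their bounds are polynomial when one player has a constant number of actions. Learning one facet per counterexample appears in [12], and differentiating a gauge function at a random point appears in [13]. These methods write down a full normal vector, which in our setting has exponential length.

## 3 Preliminaries

**Games.** There are $n\ge2$ agents, each with action set $[m]$, $m\ge2$, and utility $u_i:[m]^n\to[0,1]$. Let $\Omega_i$ be the set of action profiles of the agents other than $i$. A *weight* for $i$ is a nonnegative vector on $\Omega_i$, and a *belief* is a weight of mass one. For $f:\Omega_i\to\mathbb R$ we write $f(q)=\sum_\omega q(\omega)f(\omega)$ and $\|f\|=\max_\omega|f(\omega)|$. For a distribution $x$ on $[m]^n$, let

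$$D_{iab}(\omega)=u_i(b,\omega)-u_i(a,\omega),\qquad x_{ia}(\omega)=x(a,\omega).$$

**Definition 3.1 (Gap and Regret).** The *gap* of $x$ is

$$\mathrm{Gap}(x)=\sum_{i}\sum_{a}\max_{b}D_{iab}(x_{ia})\in[0,n].$$

We call $x$ an $\varepsilon$-CE if $\mathrm{Gap}(x)\le\varepsilon$. The *regret* of $x^1,\dots,x^T$ is $\sum_t\mathrm{Gap}(x^t)$.

The gap is the expected gain from deviating optimally, summed over the agents.

**Obedience Feedback.** In each round the mediator posts a distribution $x$, draws a profile from it, and privately tells each agent her own coordinate. An agent who is told $a$ plays a best response to $x_{ia}$. The mediator observes only which agents played as recommended. For each agent we assume one of the following:

- she obeys whenever the recommendation is a best response;
- she breaks ties in a fixed order;
- she has no two payoff-identical actions, in which case she may break ties arbitrarily.

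For a nonzero weight $q$, the mediator can recommend $a$ to agent $i$ with certainty and draw the other recommendations in proportion to $q$. We write $\mathsf{Ask}(i,a,q)$ for the resulting yes/no answer. It costs one round.

**Parameters.** Given a rational $\varepsilon\in(0,1)$, set

$$\tau=\frac{\varepsilon}{nm},\quad \eta=\frac{\tau}{10n},\quad K=2n^2m^4,\quad \kappa=(2mK)^{-n},\quad \rho=\frac4{\eta\kappa},\quad R=\rho^m .$$

The relevant precision is

$$L=\log R=O\big(m\,(n\log(nm)+\log(1/\varepsilon))\big).$$

## 4 On the Relationship between Obedience and Payoffs

### 4.1 Random Perturbation $\implies$ Margin

A *random belief* $\theta$ for agent $i$ is a product distribution with independent factors. Each factor is a uniform vector from $\{1,\dots,K\}^m$, normalized to sum to one. Adding a small multiple of $\theta$ moves any weight away from any fixed hyperplane.

**Lemma 4.1 (Margin).** For every $f:\Omega_i\to\mathbb R$, weight $q$ and $\alpha>0$, with probability at least $1-n/K$,

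$$|f(q+\alpha\theta)|\ge\alpha\kappa\|f\|.$$

[Proof: B.1]

The margin is exponentially small in $n$, but bisection pays only for its logarithm. It is also relative to $\|f\|$, so tiny payoff differences and nearly parallel constraints cause no difficulty.

### 4.2 Obedience $+$ Margin $\implies$ an Anchor

**Definition 4.1 (Anchor).** A belief $y$ is an *$r$-anchor* for $(i,a)$ if $a$ is obeyed at $y$ and $D_{iab}(y)\le-\|D_{iab}\|/r$ for all $b$.

**Lemma 4.2 (Anchors).** Let $q$ be a belief, $\alpha\in(0,1]$ and $y=(q+\alpha\theta)/(1+\alpha)$. With probability at least $1-nm^2/K$, some action is obeyed at $y$, and $y$ is a $\frac{2}{\alpha\kappa}$-anchor for every such action. [Proof: B.2]

An anchor supplies a unit of measurement. Fix an $r$-anchor $y$ for $(i,a)$ with $r\le R$. For each $b$ with $D_{iab}\not\equiv0$, define

$$f_b=\frac{D_{iab}}{-D_{iab}(y)},\qquad\text{and let}\qquad G(q)=\max_b f_b(q),$$

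with $G=-\infty$ if there is no such $b$. Then $f_b(y)=-1$ and $\|f_b\|\le r$. Since $f_b(q+ty)=f_b(q)-t$, for $t>0$ we have

$$\mathsf{Ask}(i,a,q+ty)=\begin{cases}\text{yes}&\text{if }t>G(q),\\ \text{no}&\text{if }t<G(q).\end{cases}\tag{1}$$

In the first case the best responses are exactly the actions payoff-identical to $a$, as they are at $y$. Each of our tie-breaking rules therefore gives the same answer as at $y$.

### 4.3 Anchor $+$ Disobedience $\implies$ a Measurable Constraint

By (1), bisection on $t$ evaluates $G$ wherever it is positive. Near a randomly perturbed point, $G$ coincides with a single $f_b$.

**Lemma 4.3 (Measurement).** Let $q$ be a weight of mass at most one with $\mathsf{Ask}(i,a,q+\tau y)=\text{no}$. Put $\alpha=\tau/(4R)$, $\beta=\alpha\kappa$ and $z=q+\alpha\theta$. With probability at least $1-nm^2/K$, there is an action $b$ such that $f_b(q)\ge\tau/2$ and

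$$f_b(p)=\frac{G(z+\beta p)-G(z)}{\beta}\qquad\text{for every belief }p.$$

On this event, $O(L)$ rounds suffice to measure $f_b(p)$ to within $\eta$, for any belief $p$. [Proof: B.3]

The mediator learns neither the identity of $b$ nor the table of $f_b$. It stores only $y$ and $z$.

## 5 Efficient Algorithms for Learning Equilibria from Obedience

### 5.1 Solving the Known Constraints

The mediator maintains a nonempty set $B_i$ of anchored actions for each agent, with one anchor $y_{ia}$ for each $a\in B_i$. It also maintains a set $\mathcal F$ of constraints found through Lemma 4.3. Let $\mathcal F_{ia}$ be those found at $(i,a)$. Each $e\in\mathcal F_{ia}$ comes with a measurable function $f_e$, and we write $g_e(x)=f_e(x_{ia})$. Every CE satisfies $g_e(x)\le0$.

A constraint may describe a deviation to an action outside $B_i$. The known constraints therefore need not be satisfiable with anchored actions alone. The solver turns such a failure into progress.

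**Lemma 5.1 (Solver).** Using $O(n^4m^8L^3)$ rounds and polynomial time, Algorithm 1 returns one of the following:

- **(a)** a distribution $x$ supported on $\prod_iB_i$ with $g_e(x)\le4n\eta$ for all $e\in\mathcal F$;
- **(b)** an agent $i$ and a belief $q$ such that every $a\in B_i$ has some $e\in\mathcal F_{ia}$ with $f_e(q)\ge\eta$.

[Proof: B.4]

The solver uses a standard routine, $\mathsf{Cut}$ (Lemma A.1). This routine proposes points $w$ in a simplex and must be fed vectors $v$ with $\langle w,v\rangle\le0$. After polynomially many steps it halts with convex coefficients $\mu$ such that $\sum_t\mu_tv^t\le\eta\mathbf 1$.

> **Algorithm 1: `SOLVE`**
>
> 1. If $\mathcal F=\emptyset$, return any profile in $\prod_iB_i$. Otherwise start an *outer* copy of $\mathsf{Cut}$ on $\Delta(\mathcal F)$.
> 2. Let $\lambda$ be the outer proposal. For each $i$, start a fresh *inner* copy of $\mathsf{Cut}$ on $\Delta(B_i)$.
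> 3. Let $p=p_1\times\dots\times p_n$ be the product of the current inner proposals. For each $e\in\mathcal F_{ia}$, measure $\hat f_e\approx f_e(p_{-i})$. Set
> $$\hat g_e=p_i(a)\hat f_e,\qquad \hat v_i(a)=\sum_{e\in\mathcal F_{ia}}\lambda_e\hat f_e .$$
> 4. If $\langle p_i,\hat v_i\rangle\ge3\eta$ for some $i$, feed $3\eta\mathbf 1-\hat v_i$ to that agent's copy. If it halts, **return** $i$ and $q=\sum_t\mu_tp^t_{-i}$. If not, go to step 3.
> 5. Otherwise feed $\hat g-3n\eta\mathbf 1$ to the outer copy. If it halts, **return** $x=\sum_t\mu_tp^t$. If not, go to step 2.

Here $p^t$ is the product distribution that produced the $t$-th vector fed to the halting copy.

### 5.2 `HEED`: Hyperplanes Extracted from Expressed Disobedience

Outcome (b) is a belief at which every anchored action is refused, so it leads to a new anchor. Outcome (a) is a candidate equilibrium, and testing it either certifies it or exposes a new constraint.

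The step $\mathsf{Anchor}(i,q)$ forms $y$ as in Lemma 4.2, with $\alpha=\eta/(2\rho^{|B_i|})$. It asks about each action outside $B_i$ at $y$, and adds an obeyed one to $B_i$ with anchor $y$. If none is obeyed, the algorithm restarts.

> **Algorithm 2: `HEED`**
>
> 1. Set $\mathcal F=\emptyset$. For each $i$, set $B_i=\emptyset$ and call $\mathsf{Anchor}(i,\text{uniform})$.
> 2. Repeat at most $nm^2$ times:
>    - Run `SOLVE`.
>    - If it returns $(i,q)$, call $\mathsf{Anchor}(i,q)$.
>    - If it returns $x$, call $\mathsf{Ask}(i,a,x_{ia}+\tau y_{ia})$ for all $i$ and $a\in B_i$. If every answer is yes, **return** $x$. Otherwise choose a refused pair $(i,a)$ and add the constraint given by Lemma 4.3 with $q=x_{ia}$.
> 3. Restart from step 1.

**Theorem 5.2 (`HEED` Upper Bound).** In every game, the output of `HEED` is always an $\varepsilon$-CE. Each pass of the algorithm takes $O(n^5m^{10}L^3)$ rounds and $\mathrm{poly}(n,m,\log(1/\varepsilon))$ time, and returns with probability at least $1/2$. Every posted distribution is a mixture of polynomially many product distributions. [Proof: B.5]

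Take $\varepsilon=1/T$ and post the output in all remaining rounds. Each earlier round costs at most $n$, which gives the following.

**Corollary 5.3 (`HEED` Regret Upper Bound).** For every game and every $T\ge2$, the expected regret is at most $\mathrm{poly}(n,m)\log^3T$.

### 5.3 Exact Equilibria under Finite Precision

**Theorem 5.4 (Exact CE Upper Bound).** Suppose that all utilities are multiples of $1/U$ for a known integer $U$. With an added rounding step, `HEED` outputs $x$ with $\mathrm{Gap}(x)=0$ in $\mathrm{poly}(n,m,\log U)$ expected rounds and time. Its expected regret is thus $\mathrm{poly}(n,m,\log U)$ for all $T$. [Proof: B.6]

This is consistent with the exponential lower bound for payoff queries [8]. An obedience bit depends on an expectation over all profiles, whereas a payoff query concerns just one.

### 5.4 Nash Equilibria from Best-Response Queries

A pair of mixed strategies is an *$\varepsilon$-well-supported Nash equilibrium* if every action in either support is within $\varepsilon$ of a best response. A best-response oracle with a fixed tie-breaking order implements $\mathsf{Ask}$, so the next result also holds for such oracles.

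**Theorem 5.5 (Nash Upper Bound).** An $\varepsilon$-well-supported Nash equilibrium of any $m\times m$ game can be found with $O(m^4\log(m/\varepsilon))$ queries in expectation. [Proof: B.7]

This theorem bounds queries and makes no claim about running time. Its dependence on $\varepsilon$ cannot be improved, even if a CE would suffice.

**Theorem 5.6 (Lower Bound).** Let $\varepsilon\le(15m^2)^{-2}$. A mediator that finds an $\varepsilon$-CE of every $m\times m$ game with probability at least $1/2$ needs $\Omega(m\log(1/\varepsilon))$ rounds of obedience feedback. [Proof: B.8]

### 5.5 Markov Games

Consider a Markov game with $S$ states, horizon $H$, rewards $r_{i,h}\in[0,1]$ and transitions $P_h$. The agents know the game and the mediator does not. The mediator posts a Markov policy $\sigma$, where $\sigma_h(s)$ is a distribution on $[m]^n$. If the others obey, the optimal deviation values of agent $i$ satisfy $V_{i,H+1}=0$ and

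$$Q_{i,h}=r_{i,h}+P_hV_{i,h+1},\qquad V_{i,h}(s)=\sum_a\max_b\sum_\omega\sigma_h(a,\omega\mid s)\,Q_{i,h}(s,b,\omega).$$

Let $J_i(\sigma)$ be her value when everyone obeys. We call $\sigma$ an $\varepsilon$-CE if $\sum_i\big(\mathbb E V_{i,1}(s_1)-J_i(\sigma)\big)\le\varepsilon$.

Here we assume access to *trial runs*. In a trial run the recommendations are carried out and the mediator sees the states. At each step, every agent reports whether her recommendation was a best response under $Q_{i,h}(s_h,\cdot)$.

**Theorem 5.7 (Markov Game Upper and Lower Bounds).** With probability at least $1-\delta$, a Markov $\varepsilon$-CE can be found in

$$\frac1\varepsilon\cdot\mathrm{poly}\Big(n,m,S,H,\log\frac1{\varepsilon\delta}\Big)$$

trial runs. For $\varepsilon\le1/4$ and $\delta\le1/3$, $\Omega(1/\varepsilon)$ trial runs are necessary. [Proof: B.9]

The mediator does not need to cover the states that deviations would reach, because the agents' reports already account for them. By comparison, noisy reward feedback requires order $1/\varepsilon^2$ samples even for a two-armed bandit.

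## 6 Conclusion

A mediator does not have to learn the game. Polynomially many obedience bits suffice to find a correlated equilibrium, even when the payoff table is exponentially large and has no structure. Our results assume myopic agents who best-respond exactly, and we have not optimized the polynomials. We do not know whether $\log^3(1/\varepsilon)$ can be reduced to $\log(1/\varepsilon)$ while keeping the dependence on $n$ polynomial. Handling approximate best responses is also open.

## A A Useful Lemma

The following is an approximate form of the argument in [17, 4].

**Lemma A.1 ($\mathsf{Cut}$).** Let $d\ge1$, $M\ge1$ and $\eta\in(0,1)$. There is a deterministic polynomial-time procedure that proposes points $w^t\in\Delta([d])$ and, after each, receives a rational vector $v^t\in[-M,M]^d$ with $\langle w^t,v^t\rangle\le0$. After $O(d^2\log(4dM/\eta))$ proposals, it outputs convex coefficients $\mu$ with $\sum_t\mu_tv^t\le\eta\mathbf 1$. Its proposals have $\mathrm{poly}(d,\log(M/\eta))$ bits.

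*Proof.* If $d=1$, or if some $v^t=0$, a single vector suffices. Otherwise we use the central-cut ellipsoid method [7, Section 3.2]. Given a half-space whose boundary contains the current center, this method produces an ellipsoid that contains the retained half and has at most $e^{-1/(5d)}$ times the volume. For a prescribed number of steps, it runs in polynomial time with centers rounded to polynomially many bits.

Start from the ball of radius $2$, which contains $C=\{w\ge0:1\le\sum_jw_j\le2\}$. If the center $w$ lies outside $C$, cut so as to retain $C$. Otherwise propose $w/\sum_jw_j$, receive $v$, and retain $\{w':\langle w',v\rangle\ge\langle w,v\rangle\}$. Stop after $\lfloor5d^2\ln(4dM/\eta)\rfloor+1$ steps. The volume is then below $(\eta/(dM))^d$.

Suppose that no convex combination of the received vectors is at most $\eta\mathbf1$. By the minimax theorem, some $w^*\in\Delta([d])$ has $\langle w^*,v^t\rangle>\eta$ for all $t$. The cube $w^*+[0,\eta/(dM)]^d$ lies in $C$, and its points have positive inner product with every $v^t$. It is therefore never cut, which contradicts the volume bound. So $\mu$ exists, and linear programming finds it. ∎

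## B Proofs

### B.1 Proof of Lemma 4.1

The argument is a quantitative version of the one in [18]. Assume $f\not\equiv0$. Let $\varphi(\omega)=f(q)+\alpha f(\omega)$, so that $\varphi(\theta)=f(q+\alpha\theta)$.

If $f$ takes both signs, then $\max\varphi-\min\varphi\ge\alpha\|f\|$. If it does not, then $f(q)$ and $f(\omega)$ never have opposite signs, because $q\ge0$. In either case $\|\varphi\|\ge\alpha\|f\|/2$.

Now average out the $n-1$ agents one at a time. Suppose that the current function is $\psi\not\equiv0$ and the next agent is $j$. Fix the actions of the other remaining agents at a maximizer of $|\psi|$. Let $v\in\mathbb R^m$ list the values of $\psi$ as the action of $j$ varies, so that $\|v\|_\infty=\|\psi\|$.

Let $w$ be uniform on $\{1,\dots,K\}^m$, and condition on all its coordinates except one at which $|v|$ is largest. The $K$ possible values of $\langle v,w\rangle$ are spaced $\|\psi\|$ apart. Hence at most one of them has absolute value below $\|\psi\|/2$. Since $\|w\|_1\le mK$, the averaged function has norm at least $\|\psi\|/(2mK)$ with probability at least $1-1/K$.

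By a union bound, with probability at least $1-n/K$,

$$|\varphi(\theta)|\ge\frac{\alpha\|f\|}{2(2mK)^{n-1}}\ge\alpha\kappa\|f\|.\qquad∎$$

### B.2 Proof of Lemma 4.2

Apply Lemma 4.1 to all the functions $D_{iab}$. With probability at least $1-nm^2/K$,

$$|D_{iab}(y)|\ge\tfrac12\alpha\kappa\|D_{iab}\|\qquad\text{for all }a,b.$$

Any two best responses at $y$ are then payoff-identical. Under each of our tie-breaking rules, one of them is obeyed when recommended. An obeyed action $a$ has $D_{iab}(y)\le0$ for all $b$, so the display gives the anchor inequality. ∎

### B.3 Proof of Lemma 4.3

By (1), $G(q)\ge\tau$. Let $b$ attain the maximum in $G(z)$. Every $f_c$ has norm at most $R$, and $\alpha R=\tau/4$. Therefore

$$G(z)\ge\tfrac34\tau,\qquad f_b(q)\ge G(z)-\tfrac14\tau\ge\tfrac12\tau .$$

Apply Lemma 4.1 to all differences $f_c-f_{c'}$, which are fixed before $\theta$ is drawn. With probability at least $1-nm^2/K$, we get $(f_b-f_c)(z)\ge\beta\|f_b-f_c\|$ for all $c$. For every belief $p$ it follows that $(f_b-f_c)(z+\beta p)\ge0$. Hence

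$$G(z+\beta p)=f_b(z+\beta p)=G(z)+\beta f_b(p).$$

Both $G(z)$ and $G(z+\beta p)$ lie in $[\tau/2,2R]$. By (1), bisection finds each to within $\beta\eta/4$, whichever answer is given at equality. This takes $O(L)$ rounds, since $\beta\ge R^{-2}$ and $\eta\ge R^{-1}$. We take the difference quotient, round it to a multiple of $\eta/2$, and clip it to $[-R,R]$. The error is at most $\eta$. ∎

### B.4 Proof of Lemma 5.1

Run every copy of $\mathsf{Cut}$ with $M=2R$ and accuracy $\eta$.

*The vectors are admissible.* All entries lie in $[-2R,2R]$. In step 4, $\langle p_i,3\eta\mathbf1-\hat v_i\rangle\le0$ by the choice of $i$. In step 5,

$$\langle\lambda,\hat g\rangle=\sum_i\langle p_i,\hat v_i\rangle<3n\eta .$$

*Outcome (a).* For a product distribution $p$ and $e\in\mathcal F_{ia}$, we have $g_e(p)=p_i(a)f_e(p_{-i})$. This is within $\eta$ of $\hat g_e$. When the outer copy halts, $\sum_t\mu_t\hat g^t_e\le(3n+1)\eta$. By linearity, $g_e(x)\le(3n+2)\eta\le4n\eta$.

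*Outcome (b).* When the copy of agent $i$ halts, $\sum_t\mu_t\hat v_i^t(a)\ge2\eta$ for every $a\in B_i$. The vector $\lambda$ is fixed during the life of this copy and has mass one. Hence

$$\sum_{e\in\mathcal F_{ia}}\lambda_ef_e(q)\ge\eta,$$

and some $e\in\mathcal F_{ia}$ has $f_e(q)\ge\eta$.

*Cost.* Let $d=|\mathcal F|\le nm^2$. There are $O(d^2L)$ outer steps, each with $O(nm^2L)$ executions of step 3. Each execution makes $d$ measurements of $O(L)$ rounds. The total is $O(n^4m^8L^3)$.

All proposals and measurements have polynomial bit length, and hence so do the coefficients $\mu$. Admissibility concerns only the measured numbers, so the bounds on rounds and time hold even if the measurements are inaccurate. ∎

### B.5 Proof of Theorem 5.2

*Every output is an $\varepsilon$-CE.* A yes at $x_{ia}+\tau y_{ia}$ implies

$$D_{iab}(x_{ia})\le-\tau D_{iab}(y_{ia})\le\tau\qquad\text{for all }b.$$

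For $a\notin B_i$ we have $x_{ia}=0$. Thus $\mathrm{Gap}(x)\le nm\tau=\varepsilon$, whatever the random draws were.

*A pass returns with probability at least $1/2$.* Call a draw of $\theta$ *good* if the event in the relevant lemma, 4.2 or 4.3, holds. Suppose that all draws so far have been good.

The $(k+1)$-st anchor of an agent is built with $\alpha=\eta/(2\rho^k)$. By Lemma 4.2 it is a $\rho^{k+1}$-anchor. In particular, all anchors are $R$-anchors, so Lemmas 4.3 and 5.1 apply.

Suppose that `SOLVE` returns $(i,q)$, and let $k=|B_i|$. The known constraints of agent $i$ have norm at most $\rho^k$. So every $a\in B_i$ has a constraint with

$$f_e(q+\alpha\theta)\ge\eta-\alpha\rho^k>0,$$

and no anchored action is a best response at the new point. If the new draw is good, some action is obeyed there, and $B_i$ grows. After initialization this happens at most $n(m-1)$ times.

Suppose instead that `SOLVE` returns $x$ and the pair $(i,a)$ is refused. If the new draw is good, the new function has $f_b(x_{ia})\ge\tau/2$. Every known $e\in\mathcal F_{ia}$ has $f_e(x_{ia})\le4n\eta<\tau/2$. These functions are all normalized by the same anchor, so $b$ has not appeared before at $(i,a)$. This happens at most $nm(m-1)$ times.

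Consequently, with good draws, the pass returns within $nm^2-n+1$ iterations and uses at most $nm^2$ draws. The probability that one of these draws is bad is at most $nm^2\cdot nm^2/K=1/2$.

*Cost.* A pass makes at most $nm^2$ calls to `SOLVE`, and these dominate the number of rounds. Each anchor, and each point $z$, is built from one output of `SOLVE` (or the uniform belief) and one random product distribution. Each query combines a bounded number of such objects. All posted distributions are therefore mixtures of polynomially many product distributions, with polynomial bit length. ∎

### B.6 Proof of Theorem 5.4

Let $W=(nm^2+2)!\,U^{nm^2+2}$ and run `HEED` with $\varepsilon=1/(2UW)$. Then $\log(1/\varepsilon)=\mathrm{poly}(n,m,\log U)$. Whenever `SOLVE` returns a distribution $x$, we round it before testing it. Write $d=|\mathcal F|$, and suppose that all draws so far have been good. If a step below cannot be carried out, which requires a bad draw, we restart.

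*Step 1: reduce to pure profiles.* For $j=1,\dots,n$, split each product component of $x$ according to the action of agent $j$. Measure $g=(g_e)_e$ on every resulting component. By Carathéodory's theorem, we can reweight the components so that at most $d+1$ remain and the average measured vector is unchanged. This changes each true $g_e$ by at most $2\eta$.

We end with a distribution $x'$ on a set $Z\subseteq\prod_iB_i$ of at most $d+1$ pure profiles, with $g_e(x')\le6n\eta\le\tau$.

*Step 2: recover the constraints on $Z$.* The restriction of $g_e$ to $Z$ equals $c_ek_e$, where $k_e$ is an integer vector with entries in $[-U,U]$. Here $c_e\ge1/U$, because $|D_{iab}(y)|\le1$. Also $\eta<1/(4U^3)$. Hence $k_e=0$ exactly when all measured entries are below $1/(2U)$ in absolute value.

If $k_e\ne0$, divide the measured vector by its sup norm. The result is within $2\eta U<1/(2U^2)$ of $k_e/\|k_e\|_\infty$ in every entry. Those entries are fractions with denominator at most $U$, and distinct such fractions differ by at least $1/U^2$. Continued fractions therefore recover them exactly. So we know the polytope

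$$\mathcal P=\{x\in\Delta(Z):\langle k_e,x\rangle\le0\text{ for all }e\}.$$

*Step 3: solve exactly.* Consider minimizing $t\ge0$ subject to $x\in\Delta(Z)$ and $\langle k_e,x\rangle\le t$ for all $e$. By Cramer's rule, the optimum is a fraction with denominator at most $W$. The point $x'$ shows that it is at most $U\tau<1/W$. The optimum is thus zero, and $\mathcal P$ is nonempty. Replace $x$ by a vertex $x''$ of $\mathcal P$. By Cramer's rule again, its entries have a common denominator $w\le W$; the algorithm checks this.

Since $g_e(x'')\le0$ for all $e$, the progress argument in B.5 is unchanged. Any output has gap at most $\varepsilon<1/(Uw)$. Its gap is also a multiple of $1/(Uw)$, so it is zero. ∎

### B.7 Proof of Theorem 5.5

Let $n=2$, so that $L=O(m\log(m/\varepsilon))$. We replace `SOLVE` and the final test.

When a constraint is added, measure it at each of the opponent's $m$ pure actions. This gives $\hat f_e$ with $\|\hat f_e-f_e\|\le\eta$. For $a\in B_i$, define the closed set

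$$C_{ia}=\{\text{beliefs }q:\hat f_e(q)\le2\eta\text{ for all }e\in\mathcal F_{ia}\}.$$

If some belief $q$ of agent $i$ lies in none of these sets, then $(i,q)$ satisfies outcome (b), and we call $\mathsf{Anchor}(i,q)$. Otherwise the correspondence

$$p\mapsto\prod_i\Delta\big(\{a\in B_i:p_{-i}\in C_{ia}\}\big)$$

has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$. Call $\mathsf{Ask}(i,a,p_{-i}+\tau y_{ia})$ for each $a$ in the support of $p_i$.

If all answers are yes, then $D_{iab}(p_{-i})\le\tau$ for every such $a$ and every $b$, and we return $p$. If some answer is no, Lemma 4.3 gives a constraint with value at least $\tau/2$ at $p_{-i}$. It is new, because the known constraints at $(i,a)$ have value at most $3\eta<\tau/2$ there.

As in B.5, each pass returns with probability at least $1/2$. A pass adds at most $2m^2$ constraints, each costing $O(mL)$ queries. Tests and anchors cost $O(m^3)$ more. The total is $O(m^4\log(m/\varepsilon))$. ∎

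### B.8 Proof of Theorem 5.6

For $k\le\lfloor m/2\rfloor$, choose $s_k\in[0,1/3]$ to be a multiple of $5m^2\varepsilon$. Define a distribution $\pi$ by

$$\pi_{2k-1}=\frac{1+s_k}{m},\qquad\pi_{2k}=\frac{1-s_k}{m},$$

with $\pi_m=1/m$ if $m$ is odd. There are at least $(15m^2\varepsilon)^{-\lfloor m/2\rfloor}\ge\varepsilon^{-\lfloor m/2\rfloor/2}$ such distributions. Any two are at $\ell_1$ distance at least $10m\varepsilon$.

Let $v=2/(3m)$ and $c_a=v/\pi_a\in[1/2,1]$. Consider the game with $u_1(a,b)=c_a\mathbf 1\{a=b\}$ and $u_2=1-u_1$, in which agents obey when indifferent. Let $x$ be an $\varepsilon$-CE with marginals $p_1,p_2$. Adding the two agents' gains from constant deviations gives

$$\max_ac_ap_2(a)\le\min_ac_ap_1(a)+\varepsilon\le v+\varepsilon .$$

The last inequality holds because $p_1(a)\le\pi_a$ for some $a$. Hence $p_2(a)\le\pi_a+2\varepsilon$ for all $a$, and $\|p_2-\pi\|_1\le4m\varepsilon$. No $x$ is therefore an $\varepsilon$-CE of two of these games.

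Fix the mediator's random coins. After $N$ rounds it has at most $4^N$ possible outputs. To succeed with probability $1/2$ on a uniformly chosen game, it needs $4^N\ge\frac12\varepsilon^{-\lfloor m/2\rfloor/2}$. ∎

### B.9 Proof of Theorem 5.7

*Upper bound.* Let $\mathrm{Gap}_{h,s}$ be the gap in the normal-form game with utilities $Q_{i,h}(s,\cdot)\in[0,H]$. This game depends on $\sigma$ only through the steps after $h$. By definition,

$$\mathrm{Gap}_{h,s}(\sigma_h(s))=\sum_i\Big(V_{i,h}(s)-\mathbb E_{\mathbf a\sim\sigma_h(s)}Q_{i,h}(s,\mathbf a)\Big).$$

Telescoping along an obedient trajectory, as in the performance difference lemma [11], gives

$$\sum_i\big(\mathbb EV_{i,1}(s_1)-J_i(\sigma)\big)=\sum_h\mathbb E_\sigma\big[\mathrm{Gap}_{h,s_h}(\sigma_h(s_h))\big].\tag{2}$$

We use a policy cover, as in [3]. Let $\nu=\varepsilon/(8nSH^2)$. Maintain a set $\mathcal K$ of pairs $(h,s)$, initially empty. With each pair, store a policy that reaches it with probability at least $\nu$. Repeat the following two steps.

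1. Build $\sigma$ backward from step $H$. At pairs outside $\mathcal K$, use any fixed profile. At $(h,s)\in\mathcal K$, run `HEED` on the utilities $Q_{i,h}(s,\cdot)/H$ with accuracy $\varepsilon/(2H^2)$. To make a query, post the stored policy before step $h$, the query distribution at step $h$, and $\sigma$ after step $h$. Repeat the trial run until $s_h=s$.
2. Run $\sigma$ for $O(\nu^{-1}\log(2SH/\delta))$ trials. If a pair outside $\mathcal K$ has empirical frequency at least $2\nu$, add it to $\mathcal K$ and store $\sigma$ with it. Otherwise output $\sigma$.

There are at most $SH+1$ repetitions. By Chernoff and union bounds, the following holds throughout with probability at least $1-\delta/2$. An empirical frequency of at least $2\nu$ implies a true probability of at least $\nu$, and a smaller one implies a true probability of at most $4\nu$. At termination, (2) is then at most

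$$H\cdot\frac{\varepsilon}{2H}+nH\cdot SH\cdot4\nu=\varepsilon .$$

There are $O(S^2H^2)$ calls to `HEED`. Except with a further probability $\delta/2$, each call needs only logarithmically many passes, and each query needs at most $\nu^{-1}$ trials times a logarithmic factor. This gives the stated bound.

*Lower bound.* Take $H=1$ and two initial states, one of which has probability $4\varepsilon$. All rewards are zero, except that in the rare state agent 1 earns one for an action $a^*$ drawn uniformly from $\{1,2\}$. An $\varepsilon$-CE must recommend $a^*$ there with probability at least $3/4$.

In at most $1/(16\varepsilon)$ trials, the rare state is missed with probability at least $3/4$. In that case the output is independent of $a^*$. The mediator thus fails with probability at least $3/8>1/3$. ∎

## C Comparison with Alanqary et al.

Both papers charge the mediator for the agents' cumulative incentives to deviate. They differ in three ways.

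First, the regret bounds in [1] grow with the number of parameters of the game, which is $nm^n$ in general. Ours are polynomial in $n$ and $m$ for every game. Their dependence on $T$ is $\log T$, against our $\log^3T$ for real-valued utilities. For large $n$, this outweighs the exponential factor only when $T$ is doubly exponential in $n$. For utilities of finite precision, our bound does not depend on $T$.

Second, `HEED` uses one bit per round and stops with a certificate. Its last $nm$ or fewer answers prove that the output is an $\varepsilon$-CE.

Third, [1] also treats quantal responses and characterizes which utilities can be identified from feedback. We address neither question.
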